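# The paradox of well-defined communities holds for the minimum bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral and greedy algorithms have been observed to find communities less easily when internal and external node degrees are positively correlated, although such communities are better defined. We ask whether the exact minimum bisection behaves in the same way. We consider random networks with two equal groups and prescribed degrees, in the limit of large size followed by large mean degree $\Sigma$, with degree variances $O(\Sigma)$. We prove that the minimum bisection has a sharp threshold $\Delta_c$ in the mean difference between internal and external degrees. Making this difference more uniform across nodes never lowers the threshold. For Poisson degrees, $\Delta_c/\sqrt\Sigma$ equals $0$ for oppositely sorted sequences, $1+r$ for Gaussian couplings with correlation $r\le 1/5$, and $2P_*\approx1.526$ for sorted sequences. Here $P_*$ is the ground-state energy of the Sherrington–Kirkpatrick model. In the sorted case the optimum jumps from chance level to almost perfect classification. The explicit values use the recent proof of full replica symmetry breaking at zero temperature.

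---

A community is usually pictured as a set of nodes each of which has more links inside the set than outside it [1]. Most detection methods instead optimize a global score, such as a cut, through a relaxation or a greedy search. Let $\Delta$ and $\Sigma$ be the difference and the sum of the mean internal and external degrees. In the block model with two groups and independent Poisson degrees, detection is possible exactly when $\Delta>\sqrt\Sigma$ [2]. Radicchi [3] kept both degree sequences and changed only the pairing of their entries. From an eigenvector ansatz and simulations, he found that sorting them in the same order raises the threshold, although it makes the communities better defined. Sorting them in opposite orders brought the threshold to zero.

That evidence concerns approximate optimizers, so the paradox might be a defect of the approximation. In this paper we show that, at large degree, it is a property of the minimum bisection itself. It follows from convexity, and its size is governed by a spin-glass constant.

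The closest earlier results are of three kinds.

- Dembo, Montanari and Sen [4] related extremal cuts of random graphs to the Sherrington–Kirkpatrick (SK) model. Sen [5] obtained the bisection width of the block model with independent edges, and Jagannath and Sen [6] treated unbalanced cuts. For independent degrees, the threshold $\sqrt\Sigma$ corresponds to the ferromagnetic boundary of the SK model; see [7,8] and the recent work [9]. We claim no novelty for that single value.
- For constant internal and external degrees, the spectral threshold is about $2\sqrt\Sigma$ [10–13].
- Moitra, Perry and Wein [14] showed, in a different model, that helpful changes of edges can obstruct detection.

We know of no earlier determination of the minimum-bisection threshold for correlated degrees.

*The ensemble.* As in [3], the network has $n=2N$ nodes and adjacency matrix
$$G=\begin{pmatrix}A&C\\ C^\top&B\end{pmatrix}.$$
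Both groups have the same prescribed pairs $(k^{in}_i,k^{out}_i)_{i\le N}$. The three blocks come from independent uniform matchings of half-edges. Multiple edges and loops are allowed, a loop counting twice. We do not require the groups to be connected. We make two assumptions.

1. For each $\Sigma$, the empirical law of the pairs converges, with second moments, as $N\to\infty$. The limit has means $(\Sigma\pm\Delta)/2$ and variances $O(\Sigma)$.
2. As $\Sigma\to\infty$,
$$\frac{\Delta}{\sqrt\Sigma}\to m,\qquad \frac{k^{in}-k^{out}-\Delta}{\sqrt\Sigma}\to\eta\quad\text{in law}.\tag{1}$$

The variable $\eta$ is centered and has a finite variance $s^2$. It measures how unevenly the internal majority is shared among the nodes.

For Poisson degrees, $s^2=1-r$, where $r$ is the limiting correlation coefficient of $k^{in}$ and $k^{out}$. In the *Gaussian coupling*, the two degrees are the Poisson quantiles of two standard normal variables with correlation $r$. Then $\eta$ is normal with variance $1-r$. The values $r=0,1,-1$ give the three ensembles of [3].

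Let $\sigma\in\{\pm1\}^n$ encode the groups. A bisection is a vector $\tau\in\{\pm1\}^n$ with zero sum, and its overlap is $q=\langle\sigma,\tau\rangle/n$. It classifies a fraction $(1+|q|)/2$ of the nodes correctly. "With high probability" refers to $N\to\infty$ at fixed $\Sigma$.

We say that the minimum bisection *fails* if, for every $q_0>0$ and all large $\Sigma$, with high probability every minimum bisection has $|q|\le q_0$. It *detects* the groups if the same statement holds with $|q|\ge q_0$ for some $q_0>0$.

Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and put
$$P_*=\lim_{n\to\infty}\frac1n\,\mathbb E\max_{x\in\{\pm1\}^n}\tfrac12x^\top Wx .$$
Numerically, $P_*\approx0.763$. The proofs use only the rigorous bounds $2/\pi\le P_*\le\sqrt{2/\pi}<4/5$ [15,16].

**Theorem.** *Under assumptions 1 and 2 there is a number $m_c$, depending only on the law of $\eta$, such that the minimum bisection fails for $m<m_c$ and detects the groups for $m>m_c$. Moreover:*

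*(i) If $\mathbb Ef(\eta)\le\mathbb Ef(\tilde\eta)$ for all convex $f$, then $m_c(\eta)\ge m_c(\tilde\eta)$.*

*(ii) In all cases, $m_c\le\min\{2-s^2,\,2P_*\}$.*

*(iii) If $\eta$ is normal and $s^2\ge4/5$, then $m_c=2-s^2$. The limiting overlap tends to zero as $m\downarrow m_c$.*

*(iv) If $\eta\ge-1/8$ almost surely and $s\le1/4$, then $m_c=2P_*$. For every $m>m_c$, the groups are detected with any $q_0<1$.*

*(v) If $s^2<2-2P_*$, the transition is discontinuous: a single $q_0>0$ serves for all $m>m_c$.*

Below, $K$ denotes a constant independent of $n$ and $\Sigma$, whose value may change from line to line.

*Reduction to a spin glass.* Let $\boldsymbol\eta$ be a vector of $n$ independent copies of $\eta$, independent of $W$. For $x\in\{\pm1\}^n$, put $q=n^{-1}\sum_i x_i$, $y=x-q\mathbf 1$ and
$$H(x)=\tfrac12\,y^\top Wy+q\langle\boldsymbol\eta,y\rangle .\tag{2}$$
The vectors with a given $q$ form a *slice*. Let $P_n(q)$ be the maximum of $H/n$ on it.

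**Lemma 1.** *$P_n$ converges uniformly, in probability and in mean, to a continuous even function $P$ with $P(0)=P_*$ and $P(1)=0$.*

*Proof.* If $x$ and $x'$ differ in $\theta n$ entries, then
$$|H(x)-H(x')|\le Kn\sqrt\theta\,\big(\|W\|+|\boldsymbol\eta|/\sqrt n\big).\tag{3}$$
Fix a rational $q$ and split the system into two parts, each with mean $q$. By convexity, the covariance $\langle y,y'\rangle^2/2n$ of the quadratic term is at most the sum of the covariances of two independent subsystems. Equality holds for $y=y'$. Slepian's inequality then makes $n\mathbb EP_n(q)$ superadditive, as in [17]. Hence $\mathbb EP_n(q)$ converges along the sizes for which the slice exists.

The Efron–Stein inequality gives $\operatorname{Var}P_n(q)=O(1/n)$. Adding boundedly many spins costs $o(n)$, and (3) gives equicontinuity. Together these imply uniform convergence.

Evenness follows from $x\mapsto-x$, and $P(1)=0$ because then $y=0$. Finally, the SK maximizer, taken with a random sign, is uniform on the cube. On average $O(\sqrt n)$ flips bring it to $q=0$, so (3) gives $P(0)=P_*$. ∎

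Define
$$F_m(q)=\frac m2q^2+P(q).$$

**Lemma 2.** *With high probability, simultaneously for all attainable $q$, the smallest cut among bisections of overlap $q$ has*
$$n\Big\{\frac\Sigma4-\frac{\sqrt\Sigma}{2}\big[F_m(q)+o_\Sigma(1)\big]\Big\}$$
*edges, where $o_\Sigma(1)\to0$ uniformly in $q$ as $\Sigma\to\infty$.*

*Proof.* Put $x_i=\sigma_i\tau_i$, $J_{ij}=\sigma_i\sigma_jG_{ij}$ and $\delta_i=k_i^{in}-k_i^{out}$, so that $J\mathbf 1=\delta$. The vector $\tau$ is a bisection of overlap $q$ exactly when $y=x-q\mathbf 1$ sums to zero in each group. Its cut is $(\sum_i k_i-x^\top Jx)/4$, where $k_i$ is the total degree. Also,
$$x^\top Jx=y^\top Jy+2q\langle\delta-\Delta\mathbf 1,y\rangle+q^2\sum_i\delta_i.\tag{4}$$
We first show that the term $y^\top Jy$ is insensitive to the degree sequences.

Consider the block $A$. Sample a multinomial degree sequence $k^0$ with the same total as $k^{in}$. With high probability, both sequences are within $Kn\sqrt\Sigma$ of the constant sequence in $\ell^1$. We can therefore pass from one to the other by giving new owners to at most $Kn\sqrt\Sigma$ half-edges, chosen independently of the matching. Keep the matching fixed. The resulting block $A^0$ consists of independent uniform edges.

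For a degree sequence $k$ on one group, averaging over the matching gives
$$\mathbb E\,y^\top Ay=\frac{\langle k,y\rangle^2-\sum_i k_iy_i^2}{\sum_i k_i-1}.$$
Since $y$ sums to zero in the group, this is at most $Kn$ in absolute value for both sequences.

Only pairs containing a reassigned half-edge contribute to $y^\top(A-A^0)y$. Expose their partners one at a time. The usual switching argument bounds the martingale increments by a constant. By Azuma's inequality, a deviation of $Kn\Sigma^{1/4}$ has probability at most $4^{-n}$ when $K$ is large.

The same argument applies to $B$. It also applies to $C$, where the mean is $\langle k,y^{(1)}\rangle\langle k,y^{(2)}\rangle/\sum_i k_i$ and $y^{(1)},y^{(2)}$ are the two halves of $y$. A union bound gives, with high probability,
$$\max_\tau|y^\top(J-J^0)y|\le Kn\Sigma^{1/4}.$$

Replace $J$ by $J^0$ in the first term on the right of (4). By bounded differences, the maximum at each $q$ is within $o(n)$ of its mean, simultaneously for all $q$. It remains to compute that mean.

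Making the numbers of edges Poisson costs $o(n)$ and makes the entries of $J^0$ independent. Their means are constant on each block, so they do not contribute to $y^\top J^0y$. The diagonal contributes $o(n)$. The centered off-diagonal entries of $J^0/\sqrt\Sigma$ have variance $(1+O(\Sigma^{-1/2}))/n$ and third absolute moment $O(n^{-1}\Sigma^{-1/2})$.

As in [4,5], replace the maximum by a log-partition function at inverse temperature $\beta\ge1$. Then exchange these entries one by one for those of $W$. The total error is at most $Kn(\beta^{-1}+\beta^2\Sigma^{-1/2})$, and we take $\beta=\Sigma^{1/6}$.

The expected maximum is now invariant under permutations of the fields $(\delta_i-\Delta)/\sqrt\Sigma$ within each group. It is also $2$-Lipschitz in their $\ell^1$ norm. The convergence (1) holds in Wasserstein-1 distance, because second moments are bounded. We may therefore replace these fields by $\boldsymbol\eta$ at cost $n\,o_\Sigma(1)$.

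Finally, by exchangeability, the maximizer of (2) on a whole slice is uniform on that slice. On average $O(\sqrt n)$ flips equalize its means in the two groups, at cost $o(n)$ by (3). Lemma 1 completes the proof. ∎

*The threshold and its monotonicity.* By Lemma 2 and continuity, the overlap of every minimum bisection approaches the set of maximizers of $F_m$. Put
$$m_c=\inf_{0<q\le1}\frac{2\,[P_*-P(q)]}{q^2}.\tag{5}$$
For $m<m_c$, the only maximizer is $0$. For $m>m_c$, the compact set of maximizers excludes $0$. This proves the first assertion of the Theorem; finiteness of $m_c$ follows from (14) below. Taking $q=1$ in (5) gives $m_c\le2P_*$.

Under the hypothesis of (i), Strassen's theorem gives a coupling with $\mathbb E[\tilde\eta\mid\eta]=\eta$. The maximum of (2) on a slice is convex in $\boldsymbol\eta$. Jensen's inequality gives $P(q;\eta)\le P(q;\tilde\eta)$, and (5) proves (i).

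This explains the paradox. Suppose that two nodes have their internal and external degrees in opposite orders, and exchange their external degrees. The two new values of $k^{in}-k^{out}$ have the same sum as the old ones and lie between them. Every sorting step therefore lowers the difference in convex order [18], and sorting can only raise the threshold. The optimizer profits from uneven nodes because it can misplace the worst of them.

*The Parisi equation.* To evaluate (5), we use the following known facts. Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$, let $\Phi_\gamma(t,h)$ solve
$$\partial_t\Phi+\tfrac12\big(\Phi''+\gamma\,\Phi'^2\big)=0,\qquad\Phi(1,h)=|h|,$$
where primes denote derivatives in $h$. Then [16,19]
$$P_*=\min_{\gamma\in\mathcal U}\Big\{\Phi_\gamma(0,0)-\tfrac12\int_0^1t\gamma\,dt\Big\},\tag{6}$$
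$$\Phi_\gamma(t,h)=\max_{|\alpha|\le1}\mathbb E\Big[\Big|h+\int_t^1\gamma\alpha+\omega_1-\omega_t\Big|-\tfrac12\int_t^1\gamma\alpha^2\Big],\tag{7}$$
where $\omega$ is Brownian motion and $\alpha$ is adapted.

For $t<1$, the function $\Phi_\gamma$ is even and smooth in $h$, with $\Phi_\gamma''>0$, and $\Phi'_\gamma$ maps onto $(-1,1)$. Away from $t=1$, its derivatives in $h$ are bounded. They are also stable under approximation of $\gamma$ and of the terminal datum [20, Lemmas 3.1 and 3.3].

Let $\gamma_*$ be the minimizer in (6), and write $\Phi=\Phi_{\gamma_*}$. Define
$$dX_t=\gamma_*(t)\Phi'(t,X_t)\,dt+d\omega_t,\quad X_0=0,\qquad M_t=\Phi'(t,X_t).$$
H.-B. Chen, building on work of Lopatto, proved that $\gamma_*$ is continuous and strictly increasing, and hence that
$$\mathbb EM_t^2=t\qquad(0\le t<1).\tag{8}$$
See [20, Theorem 1.3 and Proposition 3.2], and also [21]. The next identities are familiar consequences of (8); compare [7,22].

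**Lemma 3.** *Put $U_t=\Phi''(t,X_t)$. Then*
$$\Phi''(0,0)=1,\qquad \mathbb EU_t\le1,\qquad \int_0^1\gamma_*=1,\qquad \int_0^1t\gamma_*=\int_0^1\mathbb EU_t\,dt=P_*.$$

*Proof.* Itô's formula gives $dM=U\,d\omega$. Thus (8) implies $\mathbb EU_t^2=1$, and in particular $U_0=1$. The drift of $U$ is $-\gamma_*U^2$, so $\mathbb EU_t=1-\int_0^t\gamma_*$.

By (8), the limit $M_1$ takes the values $\pm1$. Hence $\mathbb E|M_1-M_t|=\mathbb E(1-M_t^2)=1-t$. Hölder's inequality with exponents $4/3$ and $4$ gives
$$\int_t^1\mathbb EU=\mathbb E(M_1-M_t)(\omega_1-\omega_t)=O\big((1-t)^{5/4}\big).$$
Since $\mathbb EU_t$ is monotone, it tends to zero. Therefore $\int\gamma_*=1$ and $\int\mathbb EU=\int t\gamma_*$.

Another application of Itô's formula gives $\mathbb E|X_1|=\Phi(0,0)+\frac12\int t\gamma_*$. We also have $\mathbb E|X_1|=\mathbb EM_1X_1=\int\mathbb EU+\int t\gamma_*$. Now (6) gives $\int\mathbb EU=P_*$. ∎

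The following estimate sharpens the known inequality $\Phi'''\le0$ for $h>0$ [20, Lemma 3.4].

**Lemma 4.** *For every $\gamma\in\mathcal U$ and $t<1$,*
$$\Phi_\gamma''(t,h)\le\Phi_\gamma''(t,0)\,\big[1-\Phi_\gamma'(t,h)^2\big]^{3/4}.$$

*Proof.* By stability, we may take $\gamma$ continuous and at most $\beta$, with terminal datum $\beta^{-1}\log\cosh\beta h$. Put $w=\Phi_\gamma'$, $u=\Phi_\gamma''$, $D=1-w^2$ and $L=\partial_t+\frac12\partial_h^2+\gamma w\,\partial_h$. Then
$$Lw=0,\qquad LD=-u^2,\qquad Lu=-\gamma u^2,\qquad Lu'=-3\gamma uu'.$$
The function $\beta D-u$ vanishes at $t=1$ and satisfies $L(\beta D-u)\le0$. Hence $0<u\le\beta D$.

Let $R=Du'+\frac32wu^2$. We have
$$LR=-2wuu''+2u^2u'+\tfrac32wu'^2-3\gamma uR+\tfrac32\gamma wu^3,$$
$$R'=Du''+wuu'+\tfrac32u^3 .$$
Eliminating $u''$ and then $u'$ gives
$$LR+\frac{2wu}{D}R'+\Big[3\gamma u+\frac{(9w^2-4)u^2}{2D^2}\Big]R=\frac32\gamma wu^3+\frac{3wR^2}{2D^2}+\frac{3w^3u^4}{8D^2}.$$
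The coefficients on the left are bounded, and the right side is nonnegative for $h\ge0$. Moreover, $R(t,0)=0$, and $R(1,h)=-\frac12\beta^2wD^2\le0$ for $h\ge0$. The maximum principle gives $R\le0$ on the half-line. Since $(\log uD^{-3/4})'=R/(uD)$, the claim follows. ∎

In particular, $\Phi''(0,h)\le1$. Define
$$\psi(q)=\sup_h\{hq-\Phi(0,h)+\Phi(0,0)\}.$$
Lemmas 3 and 4 give $\psi''(q)\ge(1-q^2)^{-3/4}$. Expanding and integrating twice,
$$\psi(q)\ge\frac{q^2}2+\frac{q^4}{16}+\frac{7q^6}{320}.\tag{9}$$

*An outlier eigenvalue forces detection.* Put $V_\gamma(t,a)=\inf_h\{\Phi_\gamma(t,h)-ah\}$. For a law $\mu$ on $[-1,1]$ with second moment $Q$, define
$$\mathrm{TAP}(\mu)=\inf_{\gamma\in\mathcal U}\Big\{\int V_\gamma(Q,a)\,d\mu(a)-\tfrac12\int_Q^1t\gamma\Big\}.\tag{10}$$
We use the following consequence of a theorem of Chen, Panchenko and Subag [23, Theorem 8]. For every $\theta>0$ there is an integer $\ell\ge1/\theta$ such that the following holds with probability tending to one. For every $z\in[-1,1]^n$, with empirical law $\mu_z$, there are $x^1,\dots,x^\ell\in\{\pm1\}^n$ satisfying $|\langle x^i-z,x^j-z\rangle|\le\theta n$ for $i\ne j$ and
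$$\frac1\ell\sum_j\tfrac12(x^j)^\top Wx^j\ge\tfrac12z^\top Wz+n\,[\mathrm{TAP}(\mu_z)-\theta].\tag{11}$$

**Lemma 5.** *If $Q\le1/2$, then $\mathrm{TAP}(\mu)\ge P_*-Q-K\int|a|^3d\mu$, where $K$ is an absolute constant.*

*Proof.* Put $\Psi=\Phi_\gamma-\frac12\int_t^1\gamma$. The controls $\alpha=\pm1$ in (7) give $\Psi\ge|h|$. Also, $\partial_t\Psi+\frac12\Psi''=\frac\gamma2(1-\Psi'^2)\ge0$, which gives $\Psi\le|h|+1$. Thus $V_\gamma(Q,a)-\frac12\int_Q^1\gamma$ lies in $[0,1]$.

The expression minimized in (10) is therefore at least $\frac12\int_Q^1(1-t)\gamma$. It is at most $1$ for $\gamma=0$, so we may assume $\gamma(3/4)\le64$. Interior parabolic estimates then bound $\Phi_\gamma'''(Q,\cdot)$ by an absolute constant.

Let $\chi=\Phi_\gamma''(Q,0)$. By Lemma 4, $2\le\Psi(Q,2)\le1+2\chi$, so $\chi\ge1/2$. Consequently,
$$V_\gamma(Q,a)=V_\gamma(Q,0)-\frac{a^2}{2\chi}+O(|a|^3),\tag{12}$$
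uniformly in $\gamma$ and $a\in[-1,1]$. For small $a$ this is Taylor's formula. For the other values it holds because $V_\gamma(Q,\cdot)$ varies by at most $1$.

Now use the control $\alpha=M$ in (7), conditionally on time $Q$, and bound the absolute value below by multiplying its argument by $M_1$. For every $\gamma$, this gives
$$V_\gamma(Q,M_Q)\ge\mathbb E\Big[\int_Q^1\big(U+\tfrac12\gamma M^2\big)\,\Big|\,\mathcal F_Q\Big].$$
By (8) and Lemma 3,
$$\mathbb EV_\gamma(Q,M_Q)-\tfrac12\int_Q^1t\gamma\ge\int_Q^1\mathbb EU\ge P_*-Q .$$
The laws of $M_Q$ and $\mu$ have the same second moment. Since $U$ is bounded on $[0,1/2]$, we also have $\mathbb E|M_Q|^3\le KQ^{3/2}\le K\int|a|^3d\mu$. The lemma follows from (12). ∎

We now complete the proof of (ii). Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and
$$Y=\Pi W\Pi+\frac1n\big(\boldsymbol\eta\mathbf 1^\top+\mathbf 1\boldsymbol\eta^\top+m\mathbf 1\mathbf 1^\top\big).$$
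By Lemma 1, $\max_x x^\top Yx/2n\to\max_qF_m(q)$ in probability. We must show that this limit exceeds $P_*$ when $m>2-s^2$.

For $\lambda>2$, let $\mathbf v=\mathbf 1+(\lambda-\Pi W\Pi)^{-1}\Pi\boldsymbol\eta$. The semicircle law and rotational invariance give
$$\frac1n\mathbf v^\top(Y-\lambda)\mathbf v\to m-\lambda+s^2g(\lambda),\qquad g(\lambda)=\frac{\lambda-\sqrt{\lambda^2-4}}2 .$$
Since $g(2)=1$, the limit is positive for some $\lambda>2$.

By rotational invariance again, $\mathbf v-\mathbf 1$ is a bounded multiple of $\Pi\boldsymbol\eta$ plus a second vector. That vector has length $O(\sqrt n)$ and a uniform direction orthogonal to $\mathbf 1$ and $\boldsymbol\eta$. The squared entries of $\mathbf v$ are therefore uniformly integrable. Since $\|Y\|=O(1)$, truncating and normalizing gives a vector $\tilde{\mathbf v}$ with bounded entries such that
$$|\tilde{\mathbf v}|^2=n,\qquad \tilde{\mathbf v}^\top Y\tilde{\mathbf v}\ge\lambda'n$$
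with probability tending to one, for a constant $\lambda'>2$.

Apply (11) to $z=\kappa\tilde{\mathbf v}$, with $\kappa>0$ small. The Gram matrix of the vectors $x^j-z$ has norm at most $(4+\ell\theta)n$. Thus $\ell^{-1}\sum_j\langle e,x^j-z\rangle^2\le5\theta n$ for every unit vector $e$. The matrix $Y-W$ has rank at most three and bounded norm. Hence (11) remains true with $Y$ in place of $W$, up to an error $Kn\sqrt\theta$. Lemma 5 now gives
$$\max_qF_m(q)\ge P_*+(\lambda'/2-1)\kappa^2-K\kappa^3-K\sqrt\theta .$$
Let $\theta\to0$ and choose $\kappa$ small. The right side exceeds $P_*$, which proves (ii).

The condition $m>2-s^2$ is exactly the condition for the secular equation $\lambda=m+s^2g(\lambda)$ of $Y$ to have a root above the spectral edge $2$. For comparison, the ansatz of [3] gives $m+s^2/m=2$ at large degree. The two conditions agree at $s=0$ and $s=1$.

*An upper bound at fixed overlap.* The remaining statements follow from one inequality.

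**Lemma 6.** *Suppose that $\eta=\sqrt{1-\epsilon}\,Z+\eta'$, where $0\le\epsilon\le1$, $Z$ is standard normal, and $\eta'$ is independent of $Z$ and centered, with variance $s'^2$. If $T=1-\epsilon q^2>0$, then*
$$P(q)\le\frac{\sqrt T(3-T)}2P_*-\sqrt T\Big[\psi(q)+\frac{\epsilon q^2}2\Big]+\frac{s'^2q^2}{2\sqrt T}.\tag{13}$$

*Proof.* Put $t_0=\epsilon q^2$ and $\rho=\langle x,x'\rangle/n$. On the slice, the terms of (2) involving $W$ and $Z$ have covariance
$$\tfrac n2\big[(\rho-t_0)^2-(1-\epsilon)^2q^4\big].$$
Adding an independent centered Gaussian constant makes this $\frac n2(\rho-t_0)^2$ without changing the expected maximum. The remaining term is $\sum_i(h+q\eta_i')x_i-nhq$ for any $h$, up to a centered constant.

Apply Guerra's interpolation [24] on the slice, with cascade overlaps $t\in[t_0,1]$. The cavity fields have covariance $t-t_0$, and the compensating field has covariance $(t^2-t_0^2)/2$. The remainder is a Gibbs average of
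$$\tfrac12(\rho-t_0)^2-\rho(t-t_0)+\tfrac12(t^2-t_0^2)=\tfrac12(\rho-t)^2 .$$
This is nonnegative and vanishes on the diagonal, as the interpolation requires. At the decoupled end, drop the slice constraint. Letting the temperature tend to zero gives, for every $\gamma\in\mathcal U$ and every $h$,
$$P(q)\le\mathbb E\,\Phi_\gamma(t_0,h+q\eta')-hq-\tfrac12\int_{t_0}^1t\gamma .$$

Choose $\gamma(t)=T^{-1/2}\gamma_*((t-t_0)/T)$ for $t\ge t_0$, and $\gamma=0$ before $t_0$. Brownian scaling gives $\Phi_\gamma(t_0,h)=\sqrt T\,\Phi(0,h/\sqrt T)$. By Lemma 3,
$$\int_{t_0}^1t\gamma=\sqrt T\,(t_0+TP_*),\qquad\Phi(0,0)=\tfrac32P_* .$$
Since $\Phi''(0,\cdot)\le1$, the variable $\eta'$ adds at most $s'^2q^2/(2\sqrt T)$. Minimizing over $h$ gives (13). ∎

The coefficient $\sqrt T(3-T)/2$ never exceeds $1$. The choice $\epsilon=1$ is always allowed. With $\psi(q)\ge q^2/2$, it gives
$$P(q)\le\sqrt{1-q^2}\,\Big[\Big(1+\frac{q^2}2\Big)P_*-q^2\Big]+\frac{s^2q^2}{2\sqrt{1-q^2}}.\tag{14}$$
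We now take the three cases of [3] in turn.

*Independent and weakly correlated sequences.* Let $\eta$ be normal with $s^2=1-\epsilon$, where $0\le\epsilon\le1/5$. Take $\eta'=0$ in (13) and use (9). We obtain
$$P_*-P(q)\ge\frac{1+\epsilon}2\,q^2\cdot\sqrt{1-\epsilon q^2}\,\Big[1+\frac2{1+\epsilon}\Big(\frac{q^2}{16}+\frac{7q^4}{320}\Big)\Big].$$
The product after the dot decreases with $\epsilon$. At $\epsilon=1/5$, it exceeds $1$ for $0<q\le1$, because
$$(1-q^2/5)^{-1/2}\le1+\frac{q^2}{10}+\frac{q^4}{50}<1+\frac{5q^2}{48}+\frac{7q^4}{192}.$$
Thus $F_m(q)<P_*$ at $m=2-s^2$ for every $q\ne0$. Together with (ii), this gives $m_c=2-s^2$. At $m_c$ the only maximizer is $0$, so the maximizers tend to $0$ as $m\downarrow m_c$. This proves (iii) for $4/5\le s^2\le1$.

*Sequences sorted in the same order.* Here $\eta=0$. We prove (iv) by showing, under its weaker hypotheses, that
$$P(q)\le(1-q^2)P_* .\tag{15}$$
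Write $T=1-q^2$. For $0<q<1$, the bound (14) implies (15) whenever
$$s^2\le2T\Big[1-P_*\Big(\frac12+\frac1{1+\sqrt T}\Big)\Big].$$
For $q\le4/5$, the right side is at least $\frac{18}{25}\big(1-\frac45\cdot\frac98\big)=0.072>1/16$, as required.

For $q\ge4/5$, a fraction $p=(1-q)/2\le1/10$ of the spins is negative. The slice has at most $e^{0.3251n}$ points, and the quadratic term of (2) has variance $nT^2/2$. Its expected maximum is therefore at most $nT\sqrt{0.3251}<0.571\,nT$. The field term is
$$q(1-q)\sum_i\eta_i-2q\sum_{i:\,x_i=-1}\eta_i .$$
The first sum is centered, and the second term is at most $nq(1-q)/8\le nT/16$. Since $0.571+1/16<2/\pi\le P_*$, we obtain (15).

By (15), $F_m(q)\le P_*+q^2(m/2-P_*)$, with equality at $q=0$ and $q=\pm1$. The only maximizer is $0$ for $m<2P_*$, and the only maximizers are $\pm1$ for $m>2P_*$. This proves (iv).

To prove (v), fix $m_1$ with $2P_*<m_1<2-s^2$. Expanding (14) gives $q_0>0$ such that $F_{m_1}(q)\le P_*$ for $|q|\le2q_0$. For $m_c<m\le m_1$, the maximum of $F_m$ exceeds $P_*$, so it is not attained in that interval. For $m>m_1$ and $|q|\le2q_0$,
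$$F_m(q)\le P_*+\frac{m-m_1}2<\frac m2=F_m(1).$$
Every maximizer therefore has $|q|>2q_0$, which proves (v).

*Sequences sorted in opposite orders.* Let $\eta$ be normal with $s^2>1$. Take $\epsilon=0$ and $s'^2=s^2-1$ in (13). By (9),
$$P(q)<P_*-\frac{2-s^2}{2}\,q^2\qquad(q\neq0).$$
As in the first case, this gives (iii), and the proof of the Theorem is complete.

Oppositely sorted Poisson sequences have $s^2=2$, so $m_c=0$. The minimum bisection detects the groups whenever $\Delta/\sqrt\Sigma$ has a positive limit. Every other pairing of the two Poisson laws is smaller in convex order, so $0\le m_c\le2P_*$ for all pairings that satisfy (1).

*Summary.* At large degree, exact minimization of the cut does not remove the paradox. For the Gaussian coupling of Poisson degrees, the threshold is nondecreasing in $r$, and we have obtained the following values.

| Correlation | $\Delta_c/\sqrt\Sigma$ | Transition |
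|---|---|---|
| $-1\le r\le1/5$ | $1+r$ | continuous |
| $1/5<r<1$ | between $6/5$ and $\min\{1+r,2P_*\}$ | discontinuous for $r>2P_*-1$ |
| $r=1$ | $2P_*$ | all or nothing |

For $r\le1/5$, the optimum has the same threshold as the spectrum of the limiting matrix $Y$. For sorted sequences, it lowers the spectral value $2$ to $2P_*$, but remains above the value $1$ for independent degrees.

Above $2P_*$, well-defined communities are classified best. Their overlap tends to $1$, whereas this never happens for a normal $\eta$ with $s>0$. Indeed, flipping the $pn$ spins with the smallest fields gains order $p\sqrt{\log(1/p)}$ in $F_m$ and loses only $O(p)$.

We have not evaluated (5) for $1/5<r<1$, nor located the point where the transition becomes discontinuous. Our results concern two equal groups and the large-degree limit. They are also specific to the minimum bisection: methods that exploit exact degree constraints can succeed where it fails [11–13].

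The results also bear on the comparison of benchmarks raised in [3]. The Lancichinetti–Fortunato–Radicchi benchmark [25] sets each internal degree to a fixed fraction of the total degree, up to rounding. With two equal groups, degree variance $O(\Sigma)$ and $\Delta$ of order $\sqrt\Sigma$, this rule gives $\eta=0$. Independent Poisson degrees give a standard normal $\eta$. A perfect minimum-bisection solver therefore needs a value of $\Delta$ about $53\%$ larger on the first benchmark than on the second, and better optimization of the cut cannot close that gap.
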